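# Moment Matching without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Swamy, Choudhury, Bagnell and Wu (2023) showed that resetting a learner to expert states makes inverse reinforcement learning exponentially cheaper. Their algorithm, MMDP, uses polynomially many interactions and loses at most $\bar\epsilon T^2$ against the expert, where $\bar\epsilon$ is its average optimization error and $T$ is the horizon. Their proof estimates every payoff in a game between policies and rewards. We give a proof that estimates none of them. The expert's empirical payoff is exactly zero, so each bad policy can be excluded by one sign test against one reward. The argument uses only Markov's inequality, a union bound over policies, and a telescoping sum. It also strengthens the theorem, because the reward class disappears from the interaction bound.

## 1. Introduction

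Inverse reinforcement learning (IRL) imitates an expert by looking for a policy that no candidate reward ranks far below the expert's. Traditional methods run reinforcement learning on each candidate reward, which can take exponentially many interactions. Swamy et al. (2023), henceforth [S], avoid this cost by starting rollouts from states the expert visits.

Their central result is the guarantee for MMDP (Moment Matching by Dynamic Programming), which they state in two parts.

- **[S, Lemma 3.2].** With probability $1-\delta$, an iteration reaches optimization error $\epsilon$ using $O\big(T^3|\mathcal A|^2\epsilon^{-2}\log(|\Pi||\mathcal F_r|/\delta)\big)$ interactions. Here $\mathcal A$, $\Pi$ and $\mathcal F_r$ are the actions, policies and candidate rewards.
- **[S, Theorem 3.3].** Average optimization error $\bar\epsilon$ gives a performance gap of at most $\bar\epsilon T^2$.

Their proof has three stages. It first shows that all $|\Pi||\mathcal F_r|$ empirical payoffs are close to their means. It then transfers a solution of the empirical game to the true game. Finally, it invokes the performance difference lemma.

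The first two stages can be skipped. Our key observation is that ***the expert scores zero on every sample, so the selected policy cannot have a positive empirical payoff against any reward.*** To rule out a bad policy, it is therefore enough to follow a single reward that exposes it.

Our contributions are the following.

**1. We prove the MMDP guarantee without uniform convergence.** The algorithm is unchanged and no assumption is added. The proof, in Appendix A.2, cites no outside result.

**2. We remove the reward class from the bound.** An iteration needs $O\big(T|\mathcal A|\epsilon^{-2}\log(|\Pi|/\delta)\big)$ interactions, even if $\mathcal F_r$ contains every reward with values in $[-1,1]$.

**3. We recover the companion results.** We give short proofs of the exponential lower bound for traditional IRL, the performance bounds for the stationary algorithm NRMM, and the tightness of the $T^2$ factor.

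The simplification lies in the statistical part of the theorem. The telescoping sum behind $\bar\epsilon T^2$ is classical, and we include it without claiming to improve it.

## 2. Related Work

The telescoping sum is the usual proof of the performance difference lemma (Kakade and Langford, 2002). It underlies the algorithms of Bagnell et al. (2003) and Ross and Bagnell (2014), on which [S] builds. Ren et al. (2024) give a short reduction from IRL to an oracle that competes with the expert, and our treatment of NRMM's reward player is theirs. Their reduction assumes the oracle's guarantee, so it does not replace a sample complexity proof.

The closest statistical analysis is that of Sun et al. (2019). They solve a related game at each timestep with $O(|\mathcal A|\epsilon^{-2}\log(|\Pi||\mathcal F|/\delta))$ rollouts, using Bernstein's inequality and uniform convergence. The second-moment bound that makes our rate linear in $|\mathcal A|$ is the standard one behind that result. They also show that unrestricted discriminators can fail when expert and learner are sampled separately. MMDP escapes this because it evaluates both on the same rollouts.

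Eliminating bad hypotheses one at a time is the Occam's razor argument of Blumer et al. (1987). Using a few witness functions in place of a large class goes back to Yatracos (1985); see also Devroye and Lugosi (2001). Espinosa-Dice et al. (2025) apply that idea to imitation with known dynamics, through a tournament over pairs of policies. Here the witnesses appear only in the proof. Viano et al. (2026) obtain a complementary guarantee with a queryable expert, in which the policy class drops out and the discriminator class remains. We know of no earlier analysis of MMDP that avoids uniform convergence over rewards.

## 3. Expert Resets, One Policy at a Time

We work in the setting of [S]. An MDP has states $\mathcal S$, finitely many actions $\mathcal A$, and timesteps $1,\dots,T$. The class $\mathcal F_r$ consists of functions $\mathcal S\times\mathcal A\to[-1,1]$ and contains the true reward $r$. The class $\Pi$ consists of maps $\mathcal S\to\Delta(\mathcal A)$ and contains the expert $\pi_E$. We write $\rho_E^t$ for the expert's visitation distribution at time $t$, and

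$$J(\pi,f)=\mathbb E_\pi\Big[\sum_{t=1}^T f(s_t,a_t)\Big],\qquad \mathrm{Gap}(\pi,f)=J(\pi_E,f)-J(\pi,f).$$

### 3.1 The Cost of Learning without Resets

The traditional algorithms [S, Algorithms 1 and 2] use the demonstrations only through the values $J(\pi_E,f)$. Their reinforcement learning subroutine is left unspecified, so we allow an arbitrary one. Call a possibly randomized algorithm *traditional* if it receives $\mathcal S$, $\mathcal A$, $\Pi$, $\mathcal F_r$ and these values, and learns about the dynamics only through episodes begun at the start state.

**Theorem 1 (Traditional IRL Lower Bound; [S, Theorem 3.1]).** *For any traditional algorithm that begins at most $K$ episodes, there is an instance with $T$ transitions, $|\Pi|=|\mathcal A|^T$ and optimal value $1$ on which its output $\pi$ satisfies*

$$\Pr\big[\mathrm{Gap}(\pi,r)\le \tfrac12\big]\le \frac{2(K+1)}{|\mathcal A|^T}.$$

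[Proof: Appendix A.1]

Constant success probability thus requires $\Omega(|\mathcal A|^T)$ interactions.

### 3.2 Method 1: MMDP

A *reset rollout at time $t$ with continuation $\mu$* draws $s_t\sim\rho_E^t$, plays a uniformly random action $a_t$, and then follows $\mu$ through time $T$. Its *score* for a policy $\pi$ and a reward $f$ is

$$Y(\pi,f)=\big(\pi_E(a_t|s_t)-\pi(a_t|s_t)\big)\cdot\frac1T\sum_{\tau=t}^T f(s_\tau,a_\tau). \tag{1}$$

Let $Q(s,a)$ be the expected sum in (1) given $(s_t,a_t)=(s,a)$. Averaging over the uniform action gives

$$G_t^\mu(\pi,f):=|\mathcal A|\,\mathbb E\,Y(\pi,f)=\frac1T\,\mathbb E_{s\sim\rho_E^t}\Big[\mathbb E_{a\sim\pi_E(s)}Q(s,a)-\mathbb E_{a\sim\pi(s)}Q(s,a)\Big]. \tag{2}$$

This is the moment-matching payoff [S, Eq. (1)]. MMDP estimates it by importance weighting, with both terms evaluated on the same data.

> **MMDP** [S, Algorithm 3]. For $t=T,\dots,1$:
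>
> 1. Draw $M$ independent reset rollouts at time $t$ with continuation $\pi^{t+1:T}$. Call their scores $Y_1,\dots,Y_M$.
> 2. Choose $\pi^t\in\Pi$ to minimize $\sup_{f\in\mathcal F_r}\hat G_t(\pi,f)$, where $\hat G_t=\frac{|\mathcal A|}{M}\sum_{j=1}^M Y_j$.
>
> Return $\pi^{1:T}$.

As in [S], the expert's state-action distributions are inputs to the algorithm. For a deterministic expert, (1) needs only the action recorded at the reset state.

Write $G_t$ for the payoff with continuation $\pi^{t+1:T}$. The optimization errors are $\epsilon_t=\sup_{f\in\mathcal F_r}G_t(\pi^t,f)$, and their average is $\bar\epsilon=\frac1T\sum_t\epsilon_t$.

**Theorem 2 (Main Theorem; [S, Lemma 3.2 and Theorem 3.3]).**

*(a) Let $\Pi$ be finite, $\epsilon>0$, $\delta\in(0,1)$ and $M\ge 8|\mathcal A|\epsilon^{-2}\log(|\Pi|/\delta)$. Then iteration $t$ uses at most $TM$ interactions and achieves $\epsilon_t\le\epsilon$ with probability at least $1-\delta$.*

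*(b) For any $\Pi$, and however the policies were chosen, $\mathrm{Gap}(\pi^{1:T},r)\le\bar\epsilon T^2$.*

[Proof: Appendix A.2]

Intuitively, a bad policy has a reward against which its scores drift upward. It can be selected only if their sum is nevertheless nonpositive, which is exponentially unlikely. Other rewards can only make its selection harder, so we never need to count them.

For a target gap $\gamma\in(0,T]$, apply (a) with $\epsilon=\gamma/T^2$ and failure probability $\delta/T$ at each iteration. By (b), MMDP then achieves gap at most $\gamma$ with probability $1-\delta$, using

$$O\big(T^6|\mathcal A|\gamma^{-2}\log(T|\Pi|/\delta)\big)$$

interactions in total. On the instances of Theorem 1, this is polynomial in $T$ and $|\mathcal A|$, which gives the exponential speedup.

**Comparison with the original bound.** Part (a) saves a factor $T^2|\mathcal A|$ and removes $\log|\mathcal F_r|$. Only the last saving comes from the new argument. The $T^2$ comes from keeping the payoff's $1/T$ normalization, and the $|\mathcal A|$ comes from using a second moment.

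### 3.3 Method 2: NRMM

NRMM (No-Regret Moment Matching) produces stationary policies $\pi_1,\dots,\pi_N$ and rewards $f_1,\dots,f_N$. Round $i$ uses reset rollouts at a uniformly random time with continuation $\pi_i$. Up to an additive term independent of $\pi$, the policy player's loss is

$$\ell_i(\pi)=\frac1T\sum_{t=1}^T G_t^{\pi_i}(\pi,f_i).$$

The players' average regrets, on the scale of this loss, are

$$\bar\epsilon=\sup_{\pi\in\Pi}\frac1N\sum_i\big(\ell_i(\pi_i)-\ell_i(\pi)\big),\qquad \bar\delta=\sup_{f\in\mathcal F_r}\frac1{NT^2}\sum_i\big(\mathrm{Gap}(\pi_i,f)-\mathrm{Gap}(\pi_i,f_i)\big).$$

This scale is the one used in the appendix of [S]. Its main text omits normalizing factors, which only enlarges nonnegative regrets.

**Theorem 3 (NRMM Upper Bounds; [S, Theorems 3.6 and 3.7]).** *Let $\bar\pi$ follow a uniformly chosen $\pi_i$ for the whole episode. Then $\mathrm{Gap}(\bar\pi,r)\le(\bar\epsilon+\bar\delta)T^2$. If each $f_i$ is a best response to $\pi_i$, then some $\pi_i$ has $\mathrm{Gap}(\pi_i,r)\le\bar\epsilon T^2$.*

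[Proof: Appendix A.3]

**Tightness ([S, Theorems 3.4 and 3.8]).** One state suffices. Take two actions, $r=\mathbf 1\{a=a_1\}$ and $\mathcal F_r=\{\pm r\}$, and let the expert play $a_1$. A learner that plays $a_2$ with probability $p$ at every step has $G_t(\pi,r)=p/T$. Hence $\bar\epsilon=p/T$ for MMDP, and also for NRMM with $f_i=r$. Its gap is $pT=\bar\epsilon T^2$.

## 4. Discussion

The MMDP guarantee rests on two identities: the expert's score vanishes, and the mean scores telescope to the performance gap. The first makes uniform convergence unnecessary.

Like [S], we assume access to the expert's visitation distributions and count interactions rather than computation. We do not treat their dual algorithms or FILTER. Appendix B shows that independence from $\mathcal F_r$ survives inexact optimization. It also covers mixed strategies, an unrealizable expert and sampled expert actions, where we return to the original argument and its $\log|\mathcal F_r|$ term.

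## A. Proofs

### A.1 Proof of Theorem 1

We use the tree of Kakade (2003), as [S] does, but hide the expert's path in the last transition.

Fix a secret $w\in\mathcal A^T$. The state is the string of actions played so far, except that the $T$-th action leads to `win` if the completed string is $w$ and to `lose` otherwise. One final step collects the reward $r=\mathbf 1\{s=\texttt{win}\}$. Let $\mathcal F_r=\{\pm r\}$, let $\Pi$ contain one policy spelling each string, and let the expert spell $w$. Since $J(\pi_E,\pm r)=\pm1$, the algorithm's input does not depend on $w$.

Let the returned policy play one extra episode, and fix all random choices. If every string led to `lose`, the run would try at most $K+1$ strings. For any $w$ outside this set, the actual run is identical, so the extra episode loses.

Averaging over a uniform $w$ and the random choices, some $w$ satisfies $\mathbb E\,J(\pi,r)\le(K+1)/|\mathcal A|^T$. A gap of at most $\frac12$ means $J(\pi,r)\ge\frac12$, so Markov's inequality gives the claim. ∎

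### A.2 Proof of Theorem 2

**(a)** Condition on $\pi^{t+1:T}$. Call $\pi\in\Pi$ *bad* if $G_t(\pi,f)>\epsilon$ for some $f\in\mathcal F_r$. Before drawing the rollouts, fix a bad $\pi$ and one such $f$, and write $Y=Y(\pi,f)$.

The expert lies in $\Pi$ and all of its scores are zero, so the minimum in step 2 is at most zero. Hence $\pi^t=\pi$ forces $\sum_jY_j\le0$.

We have $|Y|\le|\pi_E(a_t|s_t)-\pi(a_t|s_t)|\le1$, and $a_t$ is uniform. Therefore

$$\mathbb E\,Y^2\le\mathbb E|Y|\le\frac{2}{|\mathcal A|},\qquad\text{while}\qquad \mathbb E\,Y>\frac{\epsilon}{|\mathcal A|}.$$

In particular $\epsilon<2$. By Markov's inequality, independence, and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\Pr[\pi^t=\pi]\le\Pr\Big[\prod_{j=1}^M e^{-\epsilon Y_j/4}\ge1\Big]\le\Big(1-\frac{\epsilon}{4}\,\mathbb E\,Y+\frac{\epsilon^2}{16}\,\mathbb E\,Y^2\Big)^M\le\Big(1-\frac{\epsilon^2}{8|\mathcal A|}\Big)^M\le\frac{\delta}{|\Pi|}.$$

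Summing over the bad policies gives $\Pr[\epsilon_t>\epsilon]\le\delta$. Each rollout takes at most $T$ steps.

**(b)** Fix any sequence $\pi=\pi^{1:T}$ and any reward $f$. Let $J_t$ be the value under $f$ of following the expert before time $t$ and $\pi$ from time $t$ onward.

The processes defining $J_{t+1}$ and $J_t$ agree until they reach $s_t\sim\rho_E^t$. They then draw $a_t$ from $\pi_E$ and $\pi^t$ respectively, and both continue with $\pi^{t+1:T}$. By (2), $J_{t+1}-J_t=T\,G_t(\pi^t,f)$. Summing over $t$,

$$\mathrm{Gap}(\pi,f)=J_{T+1}-J_1=T\sum_{t=1}^T G_t(\pi^t,f). \tag{3}$$

For $f=r$, the right side is at most $T\sum_t\epsilon_t=\bar\epsilon T^2$. ∎

### A.3 Proof of Theorem 3

By (3), $\mathrm{Gap}(\pi_i,f_i)=T^2\ell_i(\pi_i)$, and by (1), $\ell_i(\pi_E)=0$. Using $r$ and then $\pi_E$ as the comparators in the two regrets,

$$\mathrm{Gap}(\bar\pi,r)=\frac1N\sum_i\mathrm{Gap}(\pi_i,r)\le T^2\Big(\bar\delta+\frac1N\sum_i\ell_i(\pi_i)\Big)\le T^2(\bar\delta+\bar\epsilon). \tag{4}$$

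Best responses give $\bar\delta\le0$, and some iterate does at least as well as the average. ∎

## B. Variants

Nothing above depends on this appendix. Throughout, $0<\epsilon\le2$. The calculation in A.2 extends to the following standard bound in the style of Freedman (1975).

**Lemma 4 (One-Sided Tail).** *Let $Y_1,\dots,Y_n$ be adapted, with $|Y_j|\le1$, conditional means $m_j$, and conditional second moments at most $2/|\mathcal A|$. Then*

$$\Pr\Big[\frac{|\mathcal A|}{n}\sum_j(m_j-Y_j)\ge\epsilon\Big]\le e^{-n\epsilon^2/(8|\mathcal A|)}.$$

*Proof.* Put $\lambda=\epsilon/4$. Given the past,

$$\mathbb E\,e^{-\lambda Y_j}\le1-\lambda m_j+2\lambda^2/|\mathcal A|\le e^{-\lambda m_j+2\lambda^2/|\mathcal A|}.$$

Hence $\mathbb E\,e^{\lambda\sum_j(m_j-Y_j)}\le e^{2n\lambda^2/|\mathcal A|}$. Apply Markov's inequality at level $e^{\lambda n\epsilon/|\mathcal A|}$. ∎

### B.1 Inexact Optimization

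If step 2 is solved to accuracy $\eta$, Theorem 2(a) holds with the conclusion $\epsilon_t\le\epsilon+\eta$. To see this, fix $\pi$ and $f$ with $G_t(\pi,f)>\epsilon+\eta$. Selecting $\pi$ forces $\hat G_t(\pi,f)\le\eta$, which has probability at most $\delta/|\Pi|$ by Lemma 4. Now sum over such $\pi$.

### B.2 Mixtures, Misspecification and Sampled Actions

Let $\Pi$ and $\mathcal F_r$ be finite, drop the assumption $\pi_E\in\Pi$, and let the players choose from the convex hulls. We may also replace $\pi_E(a_t|s_t)$ in (1) by $\mathbf 1\{a_t=a^E\}$ for a sampled action $a^E\sim\pi_E(s_t)$. This preserves the mean and both bounds on $Y$.

Take $M\ge8|\mathcal A|\epsilon^{-2}\log(2|\Pi||\mathcal F_r|/\delta)$ and apply Lemma 4 to $\pm Y(\pi,f)$ for every pair. With probability $1-\delta$, we have $|\hat G_t-G_t|\le\epsilon$ on all pairs, and hence on the convex hulls, since both payoffs are affine in each argument. An $\eta$-accurate solution then satisfies

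$$\epsilon_t\le\inf_\pi\sup_fG_t(\pi,f)+\eta+2\epsilon.$$

### B.3 NRMM with Finite Samples

The uniform estimate in B.2 also holds when $t$ is drawn at random, and this is what the proof of [S, Lemma 3.5] establishes. That lemma's statement bounds the regret of a single iterate, which no sample size can guarantee. For example, take one state, $T=N=1$, two actions, the rewards $\pm(1,-1)$, a uniform expert, and a class $\Pi$ containing both deterministic policies. A best-responding reward gives $\pi_1$ value at most $0$, while a deterministic policy earns $1$.

The following bound on the whole run does hold. It is an online-to-batch conversion in the style of Cesa-Bianchi et al. (2004).

Suppose $\pi_i$ and $f_i$ are chosen independently of round $i$'s $M$ reset rollouts. Let $\hat\ell_i(\pi)=\frac{|\mathcal A|}{M}\sum_jY_{ij}(\pi,f_i)$, and let $\hat\epsilon$ be the policy player's average regret on these losses. If $NM\ge8|\mathcal A|\epsilon^{-2}\log(1/\delta)$, then with probability $1-\delta$,

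$$\mathrm{Gap}(\bar\pi,r)\le(\hat\epsilon+\bar\delta+\epsilon)T^2.$$

Indeed, $\hat\ell_i(\pi_E)=0$ gives $\frac1N\sum_i\hat\ell_i(\pi_i)\le\hat\epsilon$. Lemma 4, applied to the $NM$ scores $Y_{ij}(\pi_i,f_i)$, then gives $\frac1N\sum_i\ell_i(\pi_i)\le\hat\epsilon+\epsilon$ with probability $1-\delta$. Substituting this into the first inequality of (4) proves the claim. ∎
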